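# Lipschitzian stability of extended generalized equations via a single penalization in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ and $Q$ be set-valued mappings between Asplund spaces with locally closed graphs, and let
$$S(x)=\{y\in Y\mid 0\in F(x,y)+Q(x,y)\},\qquad x\in X.$$
Mordukhovich and Nam showed that $S$ is Lipschitz-like if $F\cap(-Q)$ is inner semicontinuous, two coderivative qualification conditions hold, one of the two mappings is sequentially normally compact, and the other is partially so. For $\dim X<\infty$ they also estimated the exact Lipschitzian bound. We give a short direct proof of both conclusions under the same hypotheses. It applies Ekeland's principle and the fuzzy sum rule to one convex penalty function and then takes one weak* limit. It needs no coderivative criterion for the Lipschitz-like property, no coderivative calculus, and no calculus of normal compactness.

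*Keywords:* Variational analysis; Asplund spaces; Generalized equations; Coderivatives; Penalization; Lipschitzian stability

## 1. Introduction

A recurring question in variational analysis is how the solutions of a variational system move when its parameters change. Robinson's generalized equations [12] give a common form to variational inequalities, complementarity problems and optimality systems by adding a set-valued term to a single-valued one. Stationarity conditions for nonsmooth costs require both terms to be set-valued. This leads to *extended generalized equations* and their solution maps
$$S(x):=\{y\in Y\mid 0\in F(x,y)+Q(x,y)\},\qquad F,Q:X\times Y\rightrightarrows Z. \tag{1.1}$$

Mordukhovich and Nam [9] studied (1.1) in Asplund spaces. Their main stability result [9, Theorem 5.3] states that $S$ is Lipschitz-like under two pointbased coderivative conditions, together with local closedness, inner semicontinuity and normal compactness assumptions. It also estimates the exact Lipschitzian bound when $\dim X<\infty$. Their proof has three parts. A chain of intersection rules estimates the coderivative of $S$. A separate calculus transfers normal compactness from the data to $S$. The coderivative criterion [8, Theorem 4.10] then gives the conclusion. Each part rests on a variational argument of its own.

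The purpose of this paper is to prove the whole theorem by one such argument. If a Lipschitz estimate fails between parameters $x$ and $u$, we approximately minimize
$$\|a_X-u\|+k\|a-b\|\quad\text{over } a\in\operatorname{gph}F,\ b\in\operatorname{gph}(-Q), \tag{1.2}$$
where $a_X$ is the $X$-component of $a$. This produces normals to the two given graphs, to which the hypotheses apply as they stand. No normal to $\operatorname{gph}S$ is ever considered. The Lipschitz-like property and the bound come from the same limit.

The tools are classical. The combination of Ekeland's principle in a weighted metric with a sum rule is standard in regularity theory; see Ioffe [7] and the account by Cuong and Kruger [1]. Durea and Strugariu [3] apply Ekeland's principle jointly to two graphs in order to study sums under openness and Lipschitz assumptions on the data. Ngai, Tron and Théra [10] study sums through error bounds and keep the value of one summand as an extra variable, which avoids assuming that the sum is closed; see also [2]. The term $\|a-b\|$ is familiar from proofs of the extremal principle [8] and of separation theorems such as that of Zheng and Ng [13], and our Lemma 3.1 belongs to this family. Dual criteria for unstructured inclusions $0\in G(x,y)$ are given in [1,6]. Expressing them through the data of $G=F+Q$ still requires a calculus. Our contribution is to let the one function (1.2) do the work of all three parts of the proof in [9].

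Section 2 collects the definitions and the three general facts that we cite. Section 3 proves the penalization lemma, and Section 4 proves the stability theorem. Section 5, which is not needed for that theorem, shows that the lemma also gives the intersection rule and the coderivative estimate for $S$ under the corresponding assumptions.

All spaces are Asplund. Finite products, which are again Asplund, carry the sum norm, and their duals carry the maximum norm. Closed unit balls are denoted by $\mathbb B$ and $\mathbb B^*$. The symbol $\partial$ always means the subdifferential of convex analysis.

## 2. Basic definitions and preliminaries

We use the constructions of [8,9]. The *Fréchet normal cone* to $A\subset W$ at $a\in A$ is
$$\widehat N(a;A):=\Big\{p\in W^*\ \Big|\ \limsup_{A\ni w\to a}\frac{\langle p,w-a\rangle}{\|w-a\|}\le 0\Big\}.$$
Call $(p_k)$ a *normal sequence* for $A$ at $\bar w\in A$ if $p_k\in\widehat N(a_k;A)$ for some points $a_k\in A$ with $a_k\to\bar w$. Multiplying the terms by positive numbers preserves this property. The *limiting normal cone* $N(\bar w;A)$ is the set of weak* limits of normal sequences. The set $A$ is *locally closed* around $\bar w$ if its intersection with some closed ball centered at $\bar w$ is closed.

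Let $G:E\rightrightarrows Z$ and $\bar w=(\bar v,\bar z)\in\operatorname{gph}G$. The *normal coderivative* of $G$ at $\bar w$ is
$$D_N^*G(\bar w)(z^*):=\{v^*\in E^*\mid (v^*,-z^*)\in N(\bar w;\operatorname{gph}G)\}.$$
At the point $\bar w$, the mapping $G$ is called:

- *sequentially normally compact* (SNC) if every weak* null normal sequence for $\operatorname{gph}G$ tends to zero in norm;
- *partially sequentially normally compact* (PSNC) if this holds for those weak* null normal sequences whose $Z^*$-components tend to zero in norm;
- *inner semicontinuous* if for every sequence $v_k\to\bar v$ with $G(v_k)\neq\emptyset$ there are $z_k\in G(v_k)$ with $z_k\to\bar z$.

A mapping $S:X\rightrightarrows Y$ is *Lipschitz-like* around $(\bar x,\bar y)\in\operatorname{gph}S$ with modulus $\ell\ge0$ if, for some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,
$$S(x)\cap V\subset S(u)+\ell\|x-u\|\mathbb B\quad\text{for all }x,u\in U. \tag{2.1}$$
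The infimum of these moduli is the *exact Lipschitzian bound* $\operatorname{lip}S(\bar x,\bar y)$. It equals $\infty$ if there is no modulus.

Besides the elementary subdifferential rules for continuous convex functions, we use the following three facts.

**(E) Ekeland's principle** [4]. Let $(C,d)$ be a complete metric space, let $f:C\to[0,\infty)$ be continuous, and let $v_0\in C$. Then there is $\hat v\in C$ that satisfies $d(\hat v,v_0)\le f(v_0)$ and minimizes $f+d(\cdot,\hat v)$ over $C$.

**(F) Fuzzy sum rule** (Fabian [5]; see [8, Theorem 2.33]). We need only this special case. Let a continuous convex function $\varphi$ on an Asplund space $E$ attain its minimum over a closed set $C$ at $\hat v$. Then for every $\delta>0$ there are $v\in E$ and $v'\in C$, both within $\delta$ of $\hat v$, such that
$$0\in\partial\varphi(v)+\widehat N(v';C)+\delta\mathbb B^*.$$

**(C) Sequential compactness** (see [8, Section 2.2]). Every bounded sequence in the dual of an Asplund space has a weak* convergent subsequence.

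## 3. Penalization for pairs of sets

The next lemma produces normals to two sets from the fact that a convex function has no nearby zero on their intersection. It assumes no qualification condition and no compactness.

**Lemma 3.1 (Penalization lemma).** *Let $A,B\subset W$ be locally closed around $\bar w\in A\cap B$, and let $w_k\to\bar w$ with $w_k\in A\cap B$. Let $\rho$ be a continuous seminorm on $W$, and let $g_k:W\to[0,\infty)$ be continuous convex functions with $k\,g_k(w_k)\to0$. Suppose that*
$$\rho(w-w_k)+\tfrac1k\|w-w_k\|>g_k(w_k)\quad\text{whenever } w\in A\cap B\text{ and }g_k(w)=0. \tag{3.1}$$
*Then there are normal sequences $(p_k)$ for $A$ and $(q_k)$ for $B$ at $\bar w$, points $c_k\in W$, and functionals $\xi_k\in\partial g_k(c_k)$ and $\eta_k\in W^*$ with $\eta_k\le\rho$, such that for all large $k$*
$$\|p_k+q_k+\xi_k+\eta_k\|\le\tfrac4k,\qquad\text{and either }\ g_k(c_k)>0\ \text{ or }\ \|q_k\|\ge k-\tfrac2k. \tag{3.2}$$

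**Proof.** After intersecting $A$ and $B$ with a small closed ball centered at $\bar w$ and discarding finitely many $k$, we may assume that both sets are closed. This does not change the normal cones near $\bar w$. Fix $k$ and define on $W\times W$
$$f(a,b):=g_k(a)+k\|a-b\|,\qquad \nu(a,b):=\rho(a)+\tfrac1k\big(\|a\|+\|b\|\big).$$
Since $\nu$ is an equivalent norm, (E) applies on $A\times B$ with starting point $(w_k,w_k)$. It gives a point $\hat v=(\hat a,\hat b)$ that minimizes $\varphi:=f+\nu(\cdot-\hat v)$ over $A\times B$ and satisfies
$$\nu(\hat a-w_k,\hat b-w_k)\le g_k(w_k). \tag{3.3}$$
We have $f(\hat v)>0$. Otherwise $\hat a=\hat b$ would be a zero of $g_k$ in $A\cap B$, and (3.3) would contradict (3.1).

Apply (F) with $\delta\le1/k$ so small that $f>0$ on $\hat v+\delta\mathbb B$. We obtain points $(c_k,d_k)\in W\times W$ and $(a_k,b_k)\in A\times B$ in this ball, and normals $p_k\in\widehat N(a_k;A)$ and $q_k\in\widehat N(b_k;B)$, such that $-(p_k,q_k)$ is within $1/k$ of an element of $\partial\varphi(c_k,d_k)$. By (3.3), both $a_k$ and $b_k$ are within $k\,g_k(w_k)+1/k$ of $w_k$, so they tend to $\bar w$.

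By the convex sum rule, that element of $\partial\varphi(c_k,d_k)$ is within $1/k$ of a pair $(\xi_k+\eta_k+h,\,-h)$ with
$$\xi_k\in\partial g_k(c_k),\qquad \eta_k\le\rho,\qquad h\in k\,\partial\|\cdot\|(c_k-d_k).$$
Hence
$$\|p_k+\xi_k+\eta_k+h\|\le\tfrac2k,\qquad \|q_k-h\|\le\tfrac2k .$$
Adding gives the first part of (3.2). If $g_k(c_k)=0$, then $c_k\ne d_k$ because $f(c_k,d_k)>0$. In that case $\|h\|=k$, and so $\|q_k\|\ge k-2/k$. $\square$

## 4. Lipschitzian stability of extended generalized equations

The following statement is [9, Theorem 5.3].

**Theorem 4.1 (Lipschitz-like property and exact bound of the solution map).** *Let $X,Y,Z$ be Asplund spaces, let $S$ be given by (1.1), and let $\bar z\in F(\bar x,\bar y)\cap(-Q(\bar x,\bar y))$. Take $(\bar x,\bar y,\bar z)$ as the reference point of $F$ and $(\bar x,\bar y,-\bar z)$ as that of $Q$. Assume the following.*

(a) *The graphs of $F$ and $Q$ are locally closed around their reference points.*

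(b) *The mapping $F\cap(-Q)$ is inner semicontinuous at $(\bar x,\bar y,\bar z)$.*

(c) *At their reference points, one of $F,Q$ is SNC and the other is PSNC.*

(d) *For all $x^*,y^*,z^*$,*
$$(x^*,y^*)\in D_N^*F(\bar x,\bar y,\bar z)(z^*)\cap\big(-D_N^*Q(\bar x,\bar y,-\bar z)(z^*)\big)\ \Longrightarrow\ (x^*,y^*,z^*)=0, \tag{4.1}$$
$$(x^*,0)\in D_N^*F(\bar x,\bar y,\bar z)(z^*)+D_N^*Q(\bar x,\bar y,-\bar z)(z^*)\ \Longrightarrow\ x^*=0. \tag{4.2}$$

*Then $S$ is Lipschitz-like around $(\bar x,\bar y)$. If moreover $\dim X<\infty$, then*
$$\operatorname{lip}S(\bar x,\bar y)\le\sup\big\{\|x^*\|\ \big|\ (x^*,-y^*)\in D_N^*F(\bar x,\bar y,\bar z)(z^*)+D_N^*Q(\bar x,\bar y,-\bar z)(z^*),\ \|y^*\|\le1,\ z^*\in Z^*\big\}. \tag{4.3}$$

**Proof.** Put $W:=X\times Y\times Z$, $\bar w:=(\bar x,\bar y,\bar z)$, $A:=\operatorname{gph}F$ and $B:=\operatorname{gph}(-Q)$. Then $\operatorname{gph}S$ is the projection of $A\cap B$ to $X\times Y$. Passing from $Q$ to $-Q$ only changes the sign of the $Z^*$-components of normals. Therefore (c) holds for $F$ and $-Q$, condition (4.1) says that $N(\bar w;A)\cap(-N(\bar w;B))=\{0\}$, and
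$$(x^*,y^*,0)\in N(\bar w;A)+N(\bar w;B)\iff (x^*,y^*)\in\bigcup_{z^*\in Z^*}\big[D_N^*F(\bar x,\bar y,\bar z)(z^*)+D_N^*Q(\bar x,\bar y,-\bar z)(z^*)\big]. \tag{4.4}$$
If $\operatorname{lip}S(\bar x,\bar y)=0$, there is nothing to prove, since $x^*=0$ is admissible in (4.3). Otherwise let
$$\tau:=1/\operatorname{lip}S(\bar x,\bar y)\in[0,\infty).$$
Thus $\tau=0$ means that $S$ is not Lipschitz-like.

*Step 1: penalization.* For each $k$, the number $1/(\tau+1/k)$ is not a modulus in (2.1). So there are $x_k,u_k$ within $k^{-2}$ of $\bar x$ and $y_k\in S(x_k)$ within $k^{-2}$ of $\bar y$ such that
$$\big(\tau+\tfrac1k\big)\|y-y_k\|>\|x_k-u_k\|\quad\text{for all }y\in S(u_k). \tag{4.5}$$
The set $S(u_k)$ may be empty. By (b) there are $z_k\to\bar z$ with $w_k:=(x_k,y_k,z_k)\in A\cap B$. Take
$$g_k(x,y,z):=\|x-u_k\|,\qquad \rho(x,y,z):=\tau\|y\|.$$
Then $k\,g_k(w_k)\le2/k$, and (4.5) implies (3.1), so Lemma 3.1 applies. Here $\xi_k=(-x_k^*,0,0)$ with $\|x_k^*\|\le1$, where equality holds if $g_k(c_k)>0$. Likewise $\eta_k=(0,-y_k^*,0)$ with $\|y_k^*\|\le\tau$. Thus (3.2) reads
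$$\|p_k+q_k-(x_k^*,y_k^*,0)\|\le\tfrac4k,\qquad\text{and either }\ \|x_k^*\|=1\ \text{ or }\ \|q_k\|\ge k-\tfrac2k .$$

*Step 2: normalization.* Let $s_k:=\|p_k\|+\|q_k\|$, with $k$ large. If $\|x_k^*\|=1$, then $s_k\ge1-4/k$ and $\|y_k^*\|\le\tau\|x_k^*\|$. Otherwise $s_k\ge k-2/k$ while $\|p_k+q_k\|\le1+\tau+4/k$, and we replace $(x_k^*,y_k^*)$ by $(0,0)$. Now divide $p_k,q_k,x_k^*,y_k^*$ by $s_k$, keeping the notation. In both cases we get
$$\|p_k\|+\|q_k\|=1,\qquad \|y_k^*\|\le\tau\|x_k^*\|,\qquad \|p_k+q_k-(x_k^*,y_k^*,0)\|\to0. \tag{4.6}$$

*Step 3: passage to the limit.* All four sequences are bounded. By (C), along a subsequence they converge weak* to
$$p\in N(\bar w;A),\quad q\in N(\bar w;B),\quad x^*,\quad y^*,\qquad\text{with }\ p+q=(x^*,y^*,0).$$
Suppose that $\tau=0$ or $\dim X<\infty$. In the first case $y_k^*=0$, and in the second $\|x_k^*\|\to\|x^*\|$. Either way,
$$\|y^*\|\le\limsup_{k\to\infty}\|y_k^*\|\le\tau\|x^*\|. \tag{4.7}$$

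We claim that $x^*\ne0$. If $x^*=0$, then $y^*=0$ by (4.7), so $p=-q$, and (4.1) gives $p=q=0$. By the SNC assumption, one of the sequences $(p_k)$, $(q_k)$ then tends to zero in norm. By the last relation in (4.6), the $Z^*$-components of the other sequence tend to zero in norm. By the PSNC assumption, that whole sequence does too. This contradicts $\|p_k\|+\|q_k\|=1$ and proves the claim.

If $\tau=0$, we have $x^*\neq0$ and $y^*=0$, which by (4.4) contradicts (4.2). Hence $\tau>0$, that is, $S$ is Lipschitz-like.

If $\dim X<\infty$, divide $(x^*,-y^*)$ by $\tau\|x^*\|$. By (4.4) and (4.7), the resulting pair is admissible in (4.3). Its first component has norm $1/\tau=\operatorname{lip}S(\bar x,\bar y)$, which proves (4.3). $\square$

**Remark 4.2 (Comparison with the original proof).** The proof in [9] uses three groups of results.

1. The coderivative estimate for $S$. It is reached through Lemmas 3.1 and 3.3, Theorems 3.4 and 3.5, Proposition 4.1, Theorem 4.2 and Corollary 4.3 of [9].
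2. The PSNC rule for intersections [8, Corollary 3.80], with its mixed qualification condition.
3. The coderivative criterion and its estimate of the exact bound [8, Theorem 4.10].

None of these is used above, and none is reproved along the way. They rest on (E), (C) and the extremal principle, which is equivalent to the fuzzy sum rule [8, Chapter 2]. The present proof therefore imports nothing beyond the foundations of the original one. Normal compactness is used only once, in Step 3, and only for the given mappings.

The criterion in item 3 also assumes that $\operatorname{gph}S$ is locally closed. The next example shows that the hypotheses of the theorem do not guarantee this. Our proof does not need it, because the minimization takes place on $A\times B$.

**Example 4.3 (A solution map whose graph is not locally closed).** Let $X=Y=\mathbb R$, let $Z=\ell^2$ with unit vectors $e_m$, and take the origin as the reference point. Put
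$$G:=\{(0,0)\}\cup\big\{\big(\tfrac1n+\tfrac1m,\ \tfrac1n e_m\big)\ \big|\ n\ge2,\ m>n^2\big\}\subset Y\times Z .$$
This set is closed, because a convergent sequence in it either tends to the origin or is eventually constant. Define $F$ by $\operatorname{gph}F:=\mathbb R\times G$, and let $Q\equiv Z$.

Assumption (a) is clear, and (b) holds because $\|z\|\le|y|$ on $G$. The graph of $Q$ has only zero normals, so $Q$ is SNC and (4.1) holds. The mapping $F$ is PSNC because $X\times Y$ is finite-dimensional. Condition (4.2) holds because all normals to both graphs have zero $X^*$-component.

For every $x$, the set $S(x)$ is the projection of $G$ to $Y$. Its points with index $n$ lie strictly between $1/n$ and $1/(n-1)$ and accumulate at $1/n\notin S(x)$. Hence $\operatorname{gph}S$ is not locally closed around the origin.

## 5. Intersection rule and coderivatives of solution maps

Another choice of $g_k$ in Lemma 3.1 gives the calculus that Section 4 bypassed. Following Penot [11] (see also [2]), call $A$ and $B$ *allied* at $\bar w$ if they have no normal sequences $(p_k)$ and $(q_k)$ at $\bar w$ with $\|p_k\|+\|q_k\|=1$ and $\|p_k+q_k\|\to0$.

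**Proposition 5.1 (Limiting normals to intersections).** *If $A,B\subset W$ are locally closed around $\bar w\in A\cap B$ and allied at $\bar w$, then*
$$N(\bar w;A\cap B)\subset N(\bar w;A)+N(\bar w;B).$$

**Proof.** Let $w^*$ be the weak* limit of $w_k^*\in\widehat N(w_k;A\cap B)$, where $w_k\to\bar w$. Choose $t_k\in(0,k^{-2})$ so small that
$$\langle w_k^*,w-w_k\rangle\le\tfrac1{2k}\|w-w_k\|\quad\text{for all }w\in A\cap B\text{ with }\|w-w_k\|\le kt_k .$$
The function $g_k(w):=\max\{0,\,t_k-\langle w_k^*,w-w_k\rangle\}$ is at least $t_k/2$ at all such $w$, and $g_k(w_k)=t_k$. Hence Lemma 3.1 applies with $\rho=0$. It gives normal sequences $(p_k)$, $(q_k)$ and numbers $\lambda_k\in[0,1]$ such that, for large $k$,
$$\|p_k+q_k-\lambda_kw_k^*\|\le\tfrac4k,\qquad\text{and either }\ \lambda_k=1\ \text{ or }\ \|q_k\|\ge k-\tfrac2k .$$
The sums $p_k+q_k$ are bounded because $(w_k^*)$ is. If $\|p_k\|+\|q_k\|$ tended to infinity along a subsequence, dividing by it would contradict alliedness. So both sequences are bounded, and therefore $\lambda_k=1$ for large $k$. Passing to weak* limits by (C) gives $w^*\in N(\bar w;A)+N(\bar w;B)$. $\square$

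**Corollary 5.2 (Coderivative estimate for the solution map).** *In the setting of Theorem 4.1, keep assumptions (a) and (b). Replace (c) and (d) by the assumption that $\operatorname{gph}F$ and $\operatorname{gph}(-Q)$ are allied at $(\bar x,\bar y,\bar z)$. Then for every $y^*\in Y^*$ and $x^*\in D_N^*S(\bar x,\bar y)(y^*)$ there is $z^*\in Z^*$ with*
$$(x^*,-y^*)\in D_N^*F(\bar x,\bar y,\bar z)(z^*)+D_N^*Q(\bar x,\bar y,-\bar z)(z^*).$$

**Proof.** Let $A$, $B$ and $\bar w$ be as in the proof of Theorem 4.1. Write $(x^*,-y^*)$ as the weak* limit of $v_k^*\in\widehat N((x_k,y_k);\operatorname{gph}S)$ with $(x_k,y_k)\to(\bar x,\bar y)$. By (b), these points lift to $w_k\in A\cap B$ with $w_k\to\bar w$. Since $A\cap B\subset\operatorname{gph}S\times Z$, we have $(v_k^*,0)\in\widehat N(w_k;A\cap B)$. Thus $(x^*,-y^*,0)\in N(\bar w;A\cap B)$, and the result follows from Proposition 5.1 and (4.4). $\square$

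**Remark 5.3 (Relation to known calculus rules).** Neither statement is new. Proposition 5.1, applied to graphs, gives the inclusion of [9, Theorem 3.5], and Corollary 5.2 gives that of [9, Corollary 4.3(i)]. Alliedness is the sequential form of the fuzzy qualification condition, to which all three groups of assumptions in those results are reduced in the proof of [9, Theorem 3.4].
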